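# On the error of the conditional-mean iteration for multivariate truncated normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutroumbas, Themelis and Rontogiannis approximate the mean of a one-sided truncated normal distribution by iterating one-dimensional conditional means, and they study the accuracy of this scheme by simulation. We ask whether the scheme can be made exact by changing only the standard deviations in its truncation terms, and how large the change must be. We prove that the true mean is always a fixed point for standard deviations lying between the conditional and the marginal ones. Both limits are optimal for every covariance matrix. This gives computable coordinatewise lower and upper bounds for the mean when the inverse covariance matrix is diagonally dominant or has no positive off-diagonal entry. It also determines the worst-case error of the original scheme, with sharp leading constants. In units of the largest standard deviation, this error is asymptotic to $\sqrt n$ for general covariance matrices in dimension $n$. Under diagonal dominance with ratio $\alpha$, it is asymptotic to $\sqrt{2\log N}$ as $N=\min\{n,1/(1-\alpha)\}\to\infty$, and to an explicit multiple of $\alpha^2$ as $\alpha\to0$.

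## 1. Introduction

The mean $m$ of a normal distribution $\mathcal N(\mu,\Sigma)$ restricted to an orthant of $\mathbb R^n$ is needed in censored regression, in probit models and in Bayesian inference with sign constraints. Methods for obtaining it fall into three groups. Exact formulas [2], [3] involve normal integrals of dimensions $n$ and $n-1$. Sampling methods [4], [5] return a random estimate. Fixed point methods [1], [6] are fast and deterministic, but their limit is generally different from $m$.

This paper concerns the fixed point method of Koutroumbas, Themelis and Rontogiannis [1], which replaces each draw of the Gibbs sampler [4] by its expectation. They prove convergence when $\Sigma^{-1}$ is diagonally dominant. They regard a theoretical analysis of the error as very difficult, and examine it experimentally.

The method coincides with coordinate ascent for the mean-field variational approximation, whose convergence has since been studied in considerable generality [7], [8]. The closest results on its accuracy that we know of are the following.

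- Lacker, Mukherjee and Yeung [9] bound the Wasserstein error of the mean-field approximation of a smooth, strongly log-concave density by the off-diagonal part of the Hessian of its logarithm.
- Cui, Liu and Tong [10] bound the error of every marginal of a smooth density, under diagonal dominance, by the error in the score function.
- Plummer [11] shows that the mean-field bias of additive functionals is of second order in the approximation residual, with an unspecified constant.

The first two bounds are of first order in the interactions, and they deteriorate polynomially as log-concavity or dominance weakens. These results do not give the sign of the error or its worst-case size.

We take a different route. The scheme of [1] treats coordinate $i$ as a truncated normal variable whose scale is the conditional standard deviation $\sigma_i^*$. We ask *which scales would make the scheme exact*. Theorem 1 shows that they always lie between $\sigma_i^*$ and the marginal standard deviation $\sigma_i$. The error analysis thereby reduces to comparing two solutions of one explicit system of $n$ equations. This yields enclosures of $m$ (Theorem 2), an error bound for every $\Sigma$ (Theorem 3), and the sharp worst-case error under the hypothesis of [1] (Theorem 4).

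Several ingredients have precedents. Equations with adjustable scales occur as approximations in the adaptive TAP method [12] and in expectation propagation [6]. Comparing densities by counting their crossings is a classical technique [13]. The lower bound in Theorem 2(i) is an analogue of the mean-field bound for Ising ferromagnets [14]. The extremal example for Theorem 4(i) uses entropic repulsion [15].

Section 2 fixes notation and recalls the scheme of [1]. Section 3 introduces the scheme with free scales, and Section 4 establishes its convergence. The main theorems are in Section 5. Section 6 gives examples and Section 7 concluding remarks. The one-dimensional estimates and the extremal constructions are proved in the Appendix.

## 2. Preliminaries and previous work

Let $\Sigma$ be positive definite and $Q=\Sigma^{-1}$. A change of sign turns right truncation into left truncation. We therefore take $m$ to be the mean of $\mathcal N(\mu,\Sigma)$ restricted to $\{x\ge a\}$, where $a\in\mathbb R^n$. Vector inequalities are coordinatewise, $e_i$ is the $i$-th unit vector, and $\|x\|_Q^2=x^TQx$. Put

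$$\sigma_i^2=\Sigma_{ii},\qquad \sigma_i^{*2}=1/Q_{ii},\qquad \sigma_{\max}=\max_i\sigma_i ,$$

so that $\sigma_i^*\le\sigma_i$. The Cauchy–Schwarz inequality gives

$$|x_i|\le\sigma_i\|x\|_Q. \tag{1}$$

Let $J_{ij}=-Q_{ij}/Q_{ii}$ for $j\ne i$, and $J_{ii}=0$. Before truncation, the conditional mean of $x_i$ given the other coordinates is

$$\mu_i^*(x)=\mu_i+\sum_jJ_{ij}(x_j-\mu_j).$$

We call $\alpha(\Sigma)=\max_i\sum_j|J_{ij}|$ the *dominance ratio*. The convergence theorem of [1] assumes $\alpha(\Sigma)<1$.

With $\phi$ and $\Phi$ the standard normal density and distribution function, define

$$R(t)=\frac{\phi(t)}{\Phi(t)},\qquad M(t)=t+R(t),\qquad V(t)=M'(t)=1-R(t)M(t).$$

The distribution $\mathcal N(t,1)$ restricted to $[0,\infty)$ has mean $M(t)$, variance $V(t)$ and third central moment $V'(t)$. We use three published facts.

- **(F1)** $0<V<1$ and $V'>0$ on $\mathbb R$ (Sampford [16]).
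- **(F2)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa [17]).
- **(F3)** If $Y$ is normal with identity covariance, possibly restricted to a convex set, then $\operatorname{Var}h(Y)\le E\|\nabla h(Y)\|^2$ for locally Lipschitz $h$ (Brascamp and Lieb [18]).

Since $M>\max\{t,0\}$, $R>-t$ and $RM<1$, the function $M$ is an increasing bijection of $\mathbb R$ onto $(0,\infty)$.

In this notation, the scheme of [1] repeats the sweep

$$w_i\leftarrow\mu_i^*(w)+\sigma_i^*R\!\left(\frac{\mu_i^*(w)-a_i}{\sigma_i^*}\right),\qquad i=1,\dots,n, \tag{2}$$

always using the latest values. We denote its limit by $\hat w$.

## 3. The proposed model

For $s,y>0$, exactly one normal distribution with standard deviation $s$ has mean $y$ after restriction to $[0,\infty)$. Let $g_s(y)$ be the density of this restriction at $0$. Explicitly,

$$g_s(y)=\frac{R(t)}{s},\qquad\text{where } y=sM(t). \tag{3}$$

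The function $g_s$ decreases from $\infty$ to $0$. Hence, for every $\nu\in\mathbb R$, the equation

$$z=\nu+\sigma_i^{*2}\,g_s(z-a_i) \tag{4}$$

has a unique solution $z>a_i$, which we call $T_i(\nu,s)$. Given a vector of *scales* $s\in(0,\infty)^n$, the proposed scheme repeats the sweep

$$w_i\leftarrow T_i(\mu_i^*(w),s_i),\qquad i=1,\dots,n. \tag{5}$$

A sweep costs one pass through $Q$ and $n$ monotone scalar equations. For $s=\sigma^*$, substitution in (4) shows that (5) is exactly (2). The fixed points of (5) are the solutions $w>a$ of

$$[Q(w-\mu)]_i=g_{s_i}(w_i-a_i),\qquad i=1,\dots,n. \tag{6}$$

The scales of interest form the box

$$\mathcal B=\{s:\ \sigma^*\le s\le\sigma\}.$$

To treat all $s\in\mathcal B$ at once, write $J=J^+-J^-$ for the decomposition into entrywise positive and negative parts. The *interval scheme* updates two vectors $l,u$ simultaneously:

$$\begin{aligned}
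l_i&\leftarrow T_i\big(\mu_i+[J^+(l-\mu)-J^-(u-\mu)]_i,\ \sigma_i^*\big),\\
u_i&\leftarrow T_i\big(\mu_i+[J^+(u-\mu)-J^-(l-\mu)]_i,\ \sigma_i\big).
\end{aligned} \tag{7}$$

## 4. Convergence issues

Two absolute constants will appear:

$$\kappa=\sup_t V'(t),\qquad c=\sup_t\frac{V'(t)}{2\sqrt{V(t)(1-V(t))}} .$$

Numerically, $\kappa\approx0.296$ and $c\approx0.317$. No proof uses these decimal values.

**Proposition 1.**

(i) With $t$ as in (3), we have $g_s(y)=g_1(y/s)/s$ and

$$y\,g_s(y)=1-V(t)<1,\qquad \partial_yg_s(y)=-\frac{1-V(t)}{s^2V(t)}<0,\qquad \partial_sg_s(y)=\frac{V'(t)}{s^2V(t)}>0.$$

(ii) For $y\ge1$, $g_1(y)\le2e^{-y^2/2}$. Consequently, if $N\ge1$ and $y\le Ng_1(y)$, then $y\le\max\{2,\sqrt{2\log N}\}$.

(iii) $\kappa\le c\le1$.

(iv) For all positive $y,y',s,s'$,

$$(y-y')\big(g_s(y)-g_{s'}(y')\big)\le\min\{1,\ c^2\log^2(s/s')\}.$$

The proof is in the Appendix.

**Proposition 2.** For $s\ge\sigma_i^*$, we have $0<\partial_\nu T_i(\nu,s)<1$ and $0<\partial_sT_i(\nu,s)\le\kappa$.

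*Proof.* Let $\theta=\sigma_i^{*2}/s^2\in(0,1]$. Differentiating (4) with the help of Proposition 1(i) gives

$$\partial_\nu T_i=\frac{V}{V+\theta(1-V)},\qquad \partial_sT_i=\frac{\theta V'}{V+\theta(1-V)} .$$

The common denominator exceeds $V$ and is at least $\theta$. Q.E.D.

The next proposition is a standard coordinate descent result (compare [19], [7]). We include the short proof because we need it without diagonal dominance.

**Proposition 3.** For every positive definite $\Sigma$ and every $s\in(0,\infty)^n$, system (6) has a unique solution $w(s)$. Scheme (5) converges to it geometrically from every starting point. In particular, $\hat w=w(\sigma^*)$.

*Proof.* On $\{w>a\}$ consider

$$F(w)=\tfrac12\|w-\mu\|_Q^2+\sum_i\int_{w_i-a_i}^\infty g_{s_i}(y)\,dy .$$

The integrals are finite, nonnegative and convex in $w$. They tend to infinity at the boundary, because $y\,g_s(y)$ increases as $y\downarrow0$. Thus $F$ has a unique stationary point $w(s)$, which is its minimizer. The equation $\nabla F=0$ is (6). Let $F_*$ be the minimum value.

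After one sweep the iterate lies in $\{w>a\}$, and each further update minimizes $F$ along one coordinate. If a sweep takes $w$ to $w'$, then

$$F(w)-F(w')\ge\tfrac12\sum_iQ_{ii}(w_i'-w_i)^2,\qquad \partial_iF(w')=\sum_{j>i}Q_{ij}(w_j'-w_j).$$

Since $\nabla^2F\succeq Q$, there is a constant $C_0$ depending only on $Q$ such that

$$F(w')-F_*\le\tfrac12\nabla F(w')^T\Sigma\,\nabla F(w')\le C_0\big(F(w)-F(w')\big).$$

Each sweep therefore multiplies $F-F_*$ by at most $C_0/(1+C_0)$. Finally, $\|w-w(s)\|_Q^2\le2(F(w)-F_*)$. Q.E.D.

## 5. Assessment of the accuracy

### 5.1 The true mean is a fixed point

We express $Q(m-\mu)$ through the marginal densities at the truncation points. We then compare each marginal with truncated normal densities that have the same mean.

**Proposition 4.** Let $p_i$ be the $i$-th marginal density of the truncated distribution.

(i) $[Q(m-\mu)]_i=p_i(a_i)$.

(ii) On $[a_i,\infty)$, the function $\log p_i(z)+z^2/(2\sigma_i^2)$ is concave, and $\log p_i(z)+z^2/(2\sigma_i^{*2})$ is convex.

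*Proof.* Part (i) is the formula of Tallis [2]. It follows by integrating $\partial_ip=-[Q(x-\mu)]_i\,p$ over the orthant, where $p$ is the joint density.

For (ii), condition the untruncated distribution on $x_i=z$. The remaining coordinates $x_{\neg i}$ are then distributed as $\xi+zb$, where $b$ is a fixed vector and the normal vector $\xi$ does not depend on $z$. Hence

$$p_i(z)\propto e^{-(z-\mu_i)^2/(2\sigma_i^2)}\,P(\xi+zb\ge a_{\neg i}).$$

The last factor is log-concave in $z$ by (F2), which proves the first assertion.

The function $p_i(z)e^{Q_{ii}z^2/2}$ is an integral, over the fixed set $\{x_{\neg i}\ge a_{\neg i}\}$, of exponentials of affine functions of $z$. It is log-convex by Hölder's inequality. Q.E.D.

**Proposition 5.** Let $p$ be a positive continuous probability density on $[0,\infty)$ with finite mean $y$. If $\log p(z)+z^2/(2s^2)$ is concave, then $p(0)\le g_s(y)$. If it is convex, then $p(0)\ge g_s(y)$.

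*Proof.* Let $q$ be the truncated normal density with scale $s$ and mean $y$, so that $q(0)=g_s(y)$.

In the first case, $\log(p/q)$ is concave. Suppose that $p(0)>q(0)$. Then $\{p>q\}$ is an interval $[0,z_0)$, and $z_0<\infty$ because both densities have mass one. It follows that

$$\int_0^\infty(z_0-z)\big(p(z)-q(z)\big)\,dz>0 .$$

But this integral vanishes, since $p$ and $q$ have the same mass and the same mean. The second case follows by exchanging $p$ and $q$. Q.E.D.

The sharpness statements use a limit in which some constraints are removed and the others pin their coordinates at zero.

**Proposition 6.** Fix $\Sigma$, a set of indices $A$, an index $i\in A$ and $t\in\mathbb R$. Put $C=(Q_{AA})^{-1}$ and $\tau=\sqrt{C_{ii}}$. Let $y(s)>0$ solve $y=t\tau+\tau^2g_s(y)$. For $L>0$ take

$$\mu=\Sigma\Big(\frac t\tau e_i-L\sum_{k\notin A}e_k\Big),\qquad a_j=\begin{cases}-L,&j\in A\setminus\{i\},\\0,&\text{otherwise.}\end{cases}$$

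Then, as $L\to\infty$,

$$m_A\to\frac{y(\tau)}{\tau^2}Ce_i,\qquad \hat w_A\to\frac{y(\sigma_i^*)}{\tau^2}Ce_i,\qquad [Q(m-\mu)]_i\to g_\tau(y(\tau)).$$

Moreover, $y(s)$ is strictly increasing, and its derivative at $s=\tau$ is $V'(t)$.

The proof is in the Appendix.

**Theorem 1.** For all $\Sigma,\mu,a$ there is exactly one vector of scales $s^\circ$ with $m=w(s^\circ)$, and

$$\sigma_i^*\le s_i^\circ\le\sigma_i,\qquad i=1,\dots,n .$$

For each fixed $\Sigma$ and $i$, the infimum of $s_i^\circ$ over $(\mu,a)$ is $\sigma_i^*$ and the supremum is $\sigma_i$.

*Proof.* Apply Proposition 5 to $p_i(a_i+\cdot)$, whose mean is $m_i-a_i$. By Proposition 4,

$$g_{\sigma_i^*}(m_i-a_i)\ \le\ [Q(m-\mu)]_i\ \le\ g_{\sigma_i}(m_i-a_i). \tag{8}$$

The function $g_s(y)$ is continuous and strictly increasing in $s$. The middle term therefore equals $g_{s_i^\circ}(m_i-a_i)$ for a unique $s_i^\circ$, which lies in $[\sigma_i^*,\sigma_i]$. Thus $m$ solves (6), and $m=w(s^\circ)$ by Proposition 3.

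In the setting of Proposition 6, we have $m_i-a_i\to y(\tau)$ and $g_{s_i^\circ}(m_i-a_i)\to g_\tau(y(\tau))$. Hence $s_i^\circ\to\tau$. The choice $A=\{i\}$ gives $\tau=\sigma_i^*$, and $A=\{1,\dots,n\}$ gives $\tau=\sigma_i$. Q.E.D.

The vector $s^\circ$ is not known in advance. The bounds below use only the fact that it belongs to $\mathcal B$.

### 5.2 Enclosures of the mean

**Theorem 2.**

(i) If $Q_{ij}\le0$ for all $i\ne j$, then for all $\mu$ and $a$,

$$\hat w=w(\sigma^*)\le m\le w(\sigma).$$

Conversely, if $\hat w\le m$ for all $\mu$ and $a$, then $Q_{ij}\le0$ for all $i\ne j$.

(ii) Let $\alpha=\alpha(\Sigma)<1$, with no condition on signs. Then (7) converges geometrically to a unique fixed point $(l,u)$. It satisfies $l\le w(s)\le u$ for all $s\in\mathcal B$. In particular,

$$l\le m\le u,\qquad \|m-\hat w\|_\infty\le\|u-l\|_\infty\le\frac{\kappa}{1-\alpha}\max_i(\sigma_i-\sigma_i^*). \tag{9}$$

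*Proof.* (i) By Theorem 1, it suffices to show that $w(s)$ is nondecreasing in $s$. Let $s\le s'$ and $d=w(s)-w(s')$. If $d_i>0$, then (6) and Proposition 1(i) give $[Qd]_i<0$. The positive and negative parts $d^+$ and $d^-$ have disjoint supports, so $(d^+)^TQd^-\le0$. Therefore

$$\|d^+\|_Q^2\le(d^+)^TQd\le0,$$

and $d\le0$.

For the converse, suppose $Q_{ij}>0$ and use Proposition 6 with $A=\{i,j\}$. Then $C_{ji}<0$ and $\tau>\sigma_i^*$, so $m_j<\hat w_j$ for large $L$.

(ii) By Proposition 2, the map (7) is a contraction of $(\mathbb R^{2n},\|\cdot\|_\infty)$ with modulus $\alpha$. For $s\in\mathcal B$, monotonicity of $T_i$ in both arguments shows that this map preserves the nonempty closed set $\{(l,u):l\le w(s)\le u\}$. The fixed point therefore belongs to that set. Subtracting its two equations and using Proposition 2, we obtain

$$u_i-l_i\le\kappa(\sigma_i-\sigma_i^*)+\sum_j|J_{ij}|(u_j-l_j).$$

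Together with Theorem 1, this gives (9). Q.E.D.

### 5.3 Arbitrary covariance matrices

**Theorem 3.** For all $\Sigma,\mu,a$,

$$\|m-\hat w\|_Q^2\le\sum_{i=1}^n\min\Big\{1,\ c^2\log^2\frac{\sigma_i}{\sigma_i^*}\Big\}. \tag{10}$$

For $n\ge2$, the supremum of $\|m-\hat w\|_\infty/\sigma_{\max}$ over all $n$-dimensional problems lies between $\sqrt{n-2}$ and $\sqrt n$.

*Proof.* For $s,s'\in\mathcal B$ put $y=w(s)-a$ and $y'=w(s')-a$. By (6),

$$\|w(s)-w(s')\|_Q^2=\sum_i(y_i-y_i')\big(g_{s_i}(y_i)-g_{s_i'}(y_i')\big).$$

Proposition 1(iv) and Theorem 1 give (10). The upper bound $\sqrt n$ then follows from (1). The lower bound is Construction A of the Appendix. Q.E.D.

### 5.4 The worst case under diagonal dominance

For $0<\alpha\le1$, let $\mathcal E(n,\alpha)$ be the supremum of $\|m-\hat w\|_\infty/\sigma_{\max}$ over all $n$-dimensional problems with $\alpha(\Sigma)\le\alpha$. This quantity is nondecreasing in $\alpha$. It is also nondecreasing in $n$, since independent coordinates of small variance can be appended. Put

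$$N=\min\{n,\ 1/(1-\alpha)\},$$

with $N=n$ when $\alpha=1$.

**Theorem 4.**

(i) For all $n$ and $\alpha$,

$$\mathcal E(n,\alpha)\le\sqrt{2\log N}+2 .$$

Moreover, $\mathcal E(n,\alpha)/\sqrt{2\log N}\to1$ as $N\to\infty$.

(ii) For $\alpha<1$,

$$\mathcal E(n,\alpha)\le\kappa\,\frac{1-\sqrt{1-\alpha^2}}{1-\alpha}.$$

Moreover, $\mathcal E(n,\alpha)=(\kappa/2+o(1))\,\alpha^2$ as $\alpha\to0$, uniformly in $n\ge2$.

*Proof.* Rescale so that $\sigma_{\max}=1$. The error vanishes for $n=1$, so assume $n\ge2$.

(i) Let $s,s'\in\mathcal B$, and suppose $d=w(s)-w(s')\ne0$. If $d_i>0$, then $w_i(s)-a_i>d_i$. Since $s_i\le1$, equation (6) gives

$$[Qd]_i\le g_{s_i}(w_i(s)-a_i)\le g_1(d_i).$$

Exchanging $s$ and $s'$ covers the case $d_i<0$. Thus

$$\operatorname{sign}(d_i)\,[Qd]_i\le g_1(|d_i|)\qquad\text{whenever }d_i\ne0. \tag{11}$$

*The bound in terms of $\alpha$.* Suppose $\alpha<1$, and choose $i$ with $|d_i|=\|d\|_\infty$. The left side of (11) is at least $(1-\alpha)Q_{ii}|d_i|$, and $Q_{ii}\ge1$. Proposition 1(ii) gives

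$$\|d\|_\infty\le\max\Big\{2,\ \sqrt{2\log\tfrac1{1-\alpha}}\Big\}.$$

*The bound in terms of $n$.* Let $h=\sqrt{2\log n}>1$. Write $d=v+z$, where $v$ is obtained by clipping each coordinate of $d$ to $[-h,h]$. If $z_i\ne0$, then $v_i=h\operatorname{sign}(z_i)$, so diagonal dominance gives $z_i[Qv]_i\ge0$. By (1), (11) and Proposition 1(ii),

$$\|z\|_\infty^2\le z^TQz\le z^TQd\le g_1(h)\sum_i|z_i|\le n\,g_1(h)\,\|z\|_\infty\le2\|z\|_\infty .$$

Hence $\|d\|_\infty\le h+2$.

By Theorem 1, both bounds apply to $d=m-\hat w$. The matching lower bound is Construction B of the Appendix.

(ii) The vector $v=\Sigma e_i$ satisfies $v=Jv+\sigma_i^{*2}e_i$. For $j\ne i$ this gives $|v_j|\le\alpha\|v\|_\infty$, so $\|v\|_\infty=v_i=\sigma_i^2$. The $i$-th equation then gives $\sigma_i^2\le\alpha^2\sigma_i^2+\sigma_i^{*2}$. Thus $\sigma_i-\sigma_i^*\le1-\sqrt{1-\alpha^2}$, and (9) proves the upper bound.

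For the lower bound, take $n=2$ with unit variances and correlation $\alpha$. The dominance ratio is $\alpha$, and $\sigma_1^*=\sqrt{1-\alpha^2}$. Apply Proposition 6 with $i=1$ and $A=\{1,2\}$. Here $\tau=1$, so the function $y$ does not depend on $\alpha$, and

$$\mathcal E(2,\alpha)\ge y(1)-y\big(\sqrt{1-\alpha^2}\big)=\big(V'(t)/2+o(1)\big)\alpha^2 .$$

Since $t$ is arbitrary, the claim follows. Q.E.D.

**Remark.** The upper bounds in Theorems 2–4 were proved for $w(s)-w(s')$ with any $s,s'\in\mathcal B$. They therefore also bound the distance from $m$ of two other well-known points.

*Minimax tilting.* Write $\Sigma=\Lambda\Lambda^T$ with $\Lambda$ the lower Cholesky factor. For left truncation, the saddle point equations [5, eq. (8)] become (6) under the substitution $w=\mu+\Lambda x$, with $s_i=\Lambda_{ii}$. This is the standard deviation of coordinate $i$ given the preceding ones, so $s\in\mathcal B$.

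*Expectation propagation* [6]. At a fixed point with mean $w$, cavity means $\nu_i$ and cavity variances $s_i^2$, one has $[Q(w-\mu)]_i=(w_i-\nu_i)/s_i^2$. Moment matching turns this into (6). It also makes the site precisions $\pi_j$ positive, because $V<1$. Finally, $s_i^2$ is the $(i,i)$ entry of $(Q+\sum_{j\ne i}\pi_je_je_j^T)^{-1}$, so again $s\in\mathcal B$.

## 6. Examples

*1st example.* The test case of [1] is the exponential correlation matrix $\Sigma_{ij}=\rho^{|i-j|}$, with $0\le\rho<1$. Its inverse has no positive off-diagonal entry, and

$$\sigma_i=1,\qquad \sigma_i^{*2}\ge\frac{1-\rho^2}{1+\rho^2},\qquad \alpha(\Sigma)\le\frac{2\rho}{1+\rho^2}.$$

For every $n$, $\mu$ and $a$, Theorem 2 gives

$$0\le m_i-\hat w_i\le\kappa\,\frac{1+\rho^2}{(1-\rho)^2}\left(1-\sqrt{\frac{1-\rho^2}{1+\rho^2}}\right)=\kappa\rho^2+O(\rho^3).$$

This accounts for the observations in [1] that the error is small for small $\rho$ at every truncation point and is insensitive to the dimension. It also shows that the scheme never overestimates in this case.

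*2nd example.* Take $n=2$ and $\mu=a=0$ in the first example. The two coordinates of each vector then coincide, and Proposition 4(i) gives

$$m_1=\frac{1+\rho}{2\sqrt{2\pi}\,\big(\frac14+\frac1{2\pi}\arcsin\rho\big)} .$$

With a common scale $s$, system (6) reduces to $s^2M(t)=(1+\rho)R(t)$ and $w_1=sM(t)$. Solving this scalar equation gives the following rounded values.

| $\rho$ | lower bound $\hat w_1$ | true mean $m_1$ | upper bound $w_1(\sigma)$ |
|---|---|---|---|
| 0.2 | 0.847 | 0.849 | 0.852 |
| 0.5 | 0.877 | 0.898 | 0.920 |
| 0.8 | 0.796 | 0.903 | 0.978 |

*3rd example.* The third experiment of [1] strongly violates diagonal dominance. Proposition 3 covers the convergence observed there. The products $\Sigma_{ii}Q_{ii}$ are about $8.55$, $2.56$ and $6.81$. Hence (10) gives $\|m-\hat w\|_Q\le1.52\,c\approx0.48$ for all $\mu$ and $a$.

## 7. Conclusions

The mean of a one-sided truncated normal distribution solves the fixed point equations of [1] exactly, once each conditional standard deviation is replaced by a suitable value between it and the marginal one. The two extreme choices enclose the mean when $\Sigma^{-1}$ has no positive off-diagonal entry. The interval scheme does so under diagonal dominance.

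Diagonal dominance, assumed in [1] to prove convergence, turns out to govern accuracy. It reduces the worst-case error from about $\sqrt n$ to about $\sqrt{2\log n}$ standard deviations, and a fixed ratio $\alpha<1$ removes the growth with $n$. Two-sided truncation is not covered here. In that case Proposition 4(i) involves a difference of two boundary densities, and the argument for (8) does not apply as it stands.

## Appendix

**Proof of Proposition 1.**

(i) The scaling relation and the identity $y\,g_s(y)=RM=1-V$ follow from (3). Differentiating $y=sM(t)$ gives $\partial_yt=1/(sV)$ and $\partial_st=-M/(sV)$. Now differentiate $g=R/s$ in $y$, using $R'=V-1$, and differentiate $g=(1-V)/y$ in $s$.

(ii) If $y=M(t)\ge1>M(0)$, then $t>0$. Thus $\Phi(t)>1/2$ and $yR(t)\le1-V(0)=2/\pi$. Consequently $t^2=(y-R)^2\ge y^2-4/\pi$, and

$$g_1(y)\le2\phi(t)\le\sqrt{2/\pi}\;e^{2/\pi}e^{-y^2/2}<2e^{-y^2/2}.$$

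If $2\le y\le Ng_1(y)$, it follows that $e^{y^2/2}\le N$.

(iii) Let $Y$ be $\mathcal N(t,1)$ restricted to $[0,\infty)$. By (F3), the bilinear form

$$B(h,k)=E[h'(Y)k'(Y)]-\operatorname{Cov}(h(Y),k(Y))$$

is positive semidefinite on polynomials. For $h(z)=z-M(t)$ and $k=h^2$ we have

$$B(h,h)=1-V,\qquad B(h,k)=-V',\qquad B(k,k)\le4V.$$

The Cauchy–Schwarz inequality gives $V'^2\le4V(1-V)$, that is, $c\le1$. Since $4V(1-V)\le1$, we also have $\kappa\le c$.

(iv) By symmetry, we may assume that both factors are positive. Their product is then less than $y\,g_s(y)<1$.

Put $b=(g_s(y)-g_{s'}(y'))/(y-y')>0$. For $r>0$, let $z(r)>0$ be the unique solution of

$$g_r(z)=g_{s'}(y')+b(z-y').$$

Then $z(s')=y'$ and $z(s)=y$. Implicit differentiation, followed by the arithmetic–geometric mean inequality in the denominator, gives

$$0<\frac{dz}{dr}=\frac{V'}{br^2V+1-V}\le\frac{V'}{2r\sqrt{bV(1-V)}}\le\frac{c}{r\sqrt b}.$$

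Integrating between $s'$ and $s$ yields $b(y-y')^2\le c^2\log^2(s/s')$. The left side is the product to be bounded. Q.E.D.

**Proof of Proposition 6.**

Substitution shows that $y(\tau)=\tau M(t)$. Monotonicity of $y$ and the value of its derivative follow by implicit differentiation, as in Proposition 2.

On $\{x\ge a\}$, the truncated density is proportional to

$$\exp\Big(-\tfrac12x^TQx+\frac t\tau x_i-L\sum_{k\notin A}x_k\Big).$$

Substitute $x_k=\xi_k/L$ for $k\notin A$. Since $x^TQx\ge\lambda_{\min}(Q)\|x_A\|^2$, dominated convergence applies to the mass and to the first moments. Thus $m_k\to0$ for $k\notin A$, while $m_A$ tends to the mean of $\mathcal N(\frac t\tau Ce_i,C)$ restricted to $\{x_i\ge0\}$.

Under this limit distribution, $Ex_i=y(\tau)$ and $E[x_A\mid x_i]=x_iCe_i/\tau^2$. This gives the limit of $m_A$. It also gives

$$[Q(m-\mu)]_i\to\frac{y(\tau)}{\tau^2}-\frac t\tau=g_\tau(y(\tau)).$$

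Next, multiply the $j$-th equation of (6) by $\hat w_j$ and sum over $j$. Since $a\le0$ and $y\,g_s(y)<1$,

$$\hat w^TQ\hat w-\frac t\tau\hat w_i+L\sum_{k\notin A}\hat w_k\le n .$$

The terms $\hat w_k$ with $k\notin A$ are positive. So $\hat w$ stays bounded, and these terms tend to $0$. For $j\in A\setminus\{i\}$, we have $g_{\sigma_j^*}(\hat w_j+L)\to0$. The $i$-th equation keeps $g_{\sigma_i^*}(\hat w_i)$ bounded, so $\hat w_i$ stays away from $0$.

Every limit point $v$ of $\hat w_A$ therefore satisfies

$$v=\big(t/\tau+g_{\sigma_i^*}(v_i)\big)\,Ce_i .$$

Its $i$-th coordinate gives $v_i=y(\sigma_i^*)$, and hence $v=y(\sigma_i^*)Ce_i/\tau^2$. Q.E.D.

**Construction A (lower bound in Theorem 3).**

Let $\mu=a=0$ and $S(x)=\sum_{j<n}x_j$. For $K\ge1$, define $Q$ by

$$x^TQx=x_n^2+K\big(x_n-S(x)\big)^2+\frac1K\sum_{j<n}x_j^2 .$$

Then $\sigma_n^2=\sup_{x\ne0}x_n^2/\|x\|_Q^2\le1$, and $\sigma_i^*\le K^{-1/2}$ for all $i$. We let $K\to\infty$.

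*The true mean.* Substitute $x_n=S+\zeta/\sqrt K$. The inequality $(S+\zeta/\sqrt K)^2+\zeta^2\ge(S^2+\zeta^2)/3$ justifies dominated convergence. So $m_n$ tends to the mean of $S$ under the density proportional to $e^{-S^2/2}$ on $[0,\infty)^{n-1}$. There $S$ has density proportional to $S^{n-2}e^{-S^2/2}$, which is the $\chi_{n-1}$ distribution. By (F3), $\operatorname{Var}\chi_{n-1}\le1$. Therefore

$$\lim_{K\to\infty} m_n=E\chi_{n-1}\ge\sqrt{n-2}.$$

*The fixed point.* By (6) and Proposition 1(i), $\hat w^TQ\hat w\le n$. Hence $\hat w_n-S(\hat w)\to0$. Let $\hat w_j$ be the largest of the first $n-1$ coordinates. Adding equations $j$ and $n$ of (6) gives

$$\hat w_n+\hat w_j/K=g_{\sigma_j^*}(\hat w_j)+g_{\sigma_n^*}(\hat w_n).$$

Suppose $\hat w_n\ge\delta>0$ along a sequence $K\to\infty$. Then eventually $\hat w_j\ge\delta/n$, and the right side is at most $2\sqrt K\,g_1(\delta\sqrt K/n)$. This tends to $0$ by Proposition 1(ii), a contradiction. So $\hat w_n\to0$.

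It follows that $\liminf\,(m_n-\hat w_n)/\sigma_n\ge\sqrt{n-2}$. Both $m$ and $\hat w$ are equivariant under positive rescaling of individual coordinates. Shrinking the first $n-1$ coordinates makes $\sigma_{\max}=\sigma_n$. Q.E.D.

**Construction B (lower bound in Theorem 4(i)).**

Fix $K\ge1$ and $\varepsilon\in(0,1)$, and let $N\to\infty$. Put $\beta=1-1/N\le\alpha$ and $k=\lfloor(N-1)/2\rfloor$. We use the $2k+1\le n$ coordinates $x_0,\xi_1,\eta_1,\dots,\xi_k,\eta_k$, with $\mu=a=0$ and

$$x^TQx=kx_0^2+\sum_{j=1}^k\big[(K+1)\xi_j^2+K\eta_j^2-2\beta x_0\xi_j-2\beta K\xi_j\eta_j\big].$$

Every row has dominance ratio exactly $\beta$.

*The fixed point.* For large $N$, all $\sigma_i^*$ are at most $K^{-1/2}$. At a largest coordinate of the positive vector $\hat w$, equation (6) gives $Q_{ii}\hat w_i/N\le g_{\sigma_i^*}(\hat w_i)$. Thus $y=\hat w_i/\sigma_i^*$ satisfies $y\le Ng_1(y)$. By Proposition 1(ii),

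$$\|\hat w\|_\infty\le K^{-1/2}\big(\sqrt{2\log N}+2\big). \tag{12}$$

*The untruncated distribution.* Let $q=1+K(1-\beta^2)$, so that $q\ge1$ and $q\to1$. Completing squares gives

$$x^TQx=\frac{k(K+1)(1-\beta^2)}{q}\,x_0^2+\sum_j\Big[q\Big(\xi_j-\frac{\beta}{q}x_0\Big)^2+K(\eta_j-\beta\xi_j)^2\Big].$$

Since $k(1-\beta^2)\to1$,

$$\operatorname{Var}x_0\to\frac1{K+1},\qquad \sigma_{\max}^2\to1+\frac1{K+1}+\frac1K\le1+\frac2K. \tag{13}$$

Given $x_0$, the pairs $(\xi_j,\eta_j)$ are independent. Their coordinates have conditional means $(1-o(1))x_0$ and conditional variances at most $2$.

*The true mean.* Let $\Omega$ be the event that all coordinates are nonnegative, and put $h=\sqrt{2(1-\varepsilon)\log N}$. For $0\le x_0\le h$,

$$P(\xi_j\ge0\mid x_0)=\Phi(\beta x_0/\sqrt q)\le\Phi(h).$$

Since $1-\Phi(h)=N^{-1+\varepsilon+o(1)}$, we obtain

$$P(\Omega,\ x_0\le h)\le\Phi(h)^k\le\exp\big(-N^{\varepsilon+o(1)}\big).$$

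For $x_0\ge4\sqrt{\log N}$, each of the other $2k$ coordinates is negative with conditional probability at most $N^{-4+o(1)}$. Hence, for large $N$,

$$P(\Omega)\ge\tfrac12P\big(x_0\ge4\sqrt{\log N}\big)=N^{-8(K+1)+o(1)} .$$

Thus $P(x_0\le h\mid\Omega)\to0$. As $x_0\ge0$ on $\Omega$, it follows that $m_0\ge(1-o(1))h$.

Combining this with (12), (13) and the monotonicity of $\mathcal E$ gives

$$\liminf_{N\to\infty}\frac{\mathcal E(n,\alpha)}{\sqrt{2\log N}}\ge\frac{\sqrt{1-\varepsilon}-K^{-1/2}}{\sqrt{1+2/K}} .$$

Letting $\varepsilon\to0$ and $K\to\infty$ completes the proof. Q.E.D.
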